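\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\bD{{\mathbb D}}
\def\bE{{\mathbb E}}
\def\cL{{\mathcal L}}
\def\cE{{\mathcal E}}
\def\cD{{\mathcal D}}
\def\cM{{\mathcal M}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\s{\sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\numberwithin{equation}{section}

\title[]{The Tree-SNE Tree branches at zero degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree-SNE stacks t-SNE embeddings whose kernels have fewer and fewer degrees of freedom $\nu$. As $\nu$ decreases, clusters break into subclusters. Kendrick asked why and when this happens for a mixture of mixtures of Gaussians. We answer this question for optimal planar embeddings of high-dimensional mixtures with many components. There is a universal threshold at $\nu=0$. For $\nu\le 0$, any two distinct classes lie on different branches, however similar they are. For $0<\nu<1$, sufficiently similar classes share one branch. For two equal classes of small contrast $\delta$, the branch forms at $\nu\asymp\delta$, and the gap between the classes has width $e^{-\Theta(1/\delta)}$ at $\nu=0$ and $\Theta(\delta^{1/|\nu|})$ for fixed $\nu<0$. The cause is a crease in the obstacle of a fractional obstacle problem.
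\end{abstract}

\maketitle

\section{Introduction and Results}\label{sec:intro}

\subsection{The problem of branching.}
The t-SNE method \cite{MH} draws data $x_1,\ldots,x_n\in\R^D$ as points $y_1,\ldots,y_n\in\R^2$. What it draws depends on its kernel. Kobak, Linderman, Steinerberger, Kluger and Berens \cite{KLS} studied the kernels $(1+|y|^2/\a)^{-\a}$ of \cite{YKXO}, which are scaled t-distributions with
\[
\nu=2\a-1
\]
degrees of freedom. They found that heavier tails break clusters apart. In the MNIST dataset, the different ways of writing a digit lie side by side in one blob at $\a=1$ and form separate islands at $\a=1/2$. Robinson and Pierce-Hoffman \cite{RP} stacked the embeddings for decreasing $\a$ into a tree, called tree-SNE. Kendrick \cite{Ken} studied the local continuity of this tree. He asked why and when its branches form, and proposed finding the threshold degrees of freedom for a mixture of mixtures of Gaussians.

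The closest result that we know is a calculation in \cite[\S2.3]{KLS} for two idealised clusters, embedded with zero loss in high dimension. Their separation grows smoothly as $\a$ decreases, and no threshold appears. The clustering guarantees of \cite{LS,AHK,CM} are for the standard kernel and rest on early exaggeration. Other work treats large data limits \cite{ZS,AF,MP,CHMP}, collapse of the embedding \cite{LM} and critical points \cite{HM}. To our knowledge, no branching threshold has been proved before.

\subsection{Mixtures of mixtures}\label{sec:model}
Fix $s\geq2$ \emph{classes}, with positive weights $\omega_1,\ldots,\omega_s$ of sum one and distinct vectors $\xi_1,\ldots,\xi_s\in\R^s\subset\R^D$. Fix also $\tau>0$. There are $k$ Gaussian \emph{components}, of which $(\omega_a+o(1))k$ belong to class $a$. A component of class $a$ has a random centre and contributes $m\geq2$ points, drawn independently according to
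\[
\text{centre}\sim N\Big(\frac{\xi_a}{\sqrt{\log k}},\frac{I_D}{2D}\Big),\qquad x_i\sim N\Big(\text{centre},\frac{\tau^2I_D}{2D}\Big).
\]
Thus $n=km$. We let $k\to\infty$, and $m$ and $D$ may depend on $k$ in any way such that $D/\log^3n\to\infty$. The scale $1/\sqrt{\log k}$ is the one at which the classes change the affinities by constant factors. The \emph{contrast} of the mixture is
\[
\delta=\tanh\big(\tfrac12\max_{a,b}|\xi_a-\xi_b|^2\big).
\]

We use exact t-SNE. The directional affinities $p_{j|i}\propto\exp(-\beta_i|x_i-x_j|^2)$, $j\neq i$, are calibrated to have perplexity $\Lambda(m-1)$, where $\Lambda>1$ is independent of $k$. One may think of $m=10$ and perplexity $30$. As in tree-SNE, $\Lambda$ may vary with $\a$; it does not affect the thresholds. After rescaling the plane by $\sqrt\a$, the loss is\footnote{In \cite{Ken} the kernel is printed as $(1+|y|^{2/\a})^{-\a}$. We use the kernel of \cite{KLS,RP}, to which that paper refers.}
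\[
\cL=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}=\frac{K(y_i-y_j)}{Z},
\]
where $K(y)=(1+|y|^2)^{-\a}$ and $Z=\sum_{i\ne j}K(y_i-y_j)$. We take $0<\a<1$, so $-1<\nu<1$. A \emph{layer} is any embedding with $\cL\le\inf\cL+n^{-2}$. This includes all global minimizers. A statement holds \emph{with high probability} if, with probability tending to one as $k\to\infty$, it holds for every layer at the given $\a$.

As in \cite{KLS,Ken}, we read off branches with DBSCAN. Scale the layer to have diameter one and fix a radius $r\le1$ and a density level $\theta>0$. A point is \emph{core} if at least $\theta r^2n$ points lie within distance $r$ of it. Core points within distance $r$ of each other belong to the same \emph{$(r,\theta)$-branch}. Any other point within distance $r$ of a core point joins the branch of one such point. Covering the layer by at most $6/r^2$ squares of diameter $r$ shows that all but $6\theta n$ points are core.

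\subsection{Main Result}
Let $T_\nu(\ell)=\int_\ell^1u^{\nu-1}\,du$. For two classes, let $\gap$ be the smallest distance between points of different classes, divided by the diameter of the layer.

\begin{theorem*}[The tree branches at zero degrees of freedom]\leavevmode
\begin{enumerate}[label=\emph{(\Alph*)}]
\item Let $\nu\le0$. For every $\theta>0$ and every sufficiently small $r>0$, with high probability no $(r,\theta)$-branch contains points of two classes.
\end{enumerate}
For every $\e>0$ there are $c,C,\theta>0$, depending only on $\e$ and the weights, such that the following hold when $|\nu|\le1-\e$.
\begin{enumerate}[label=\emph{(\Alph*)},start=2]
\item Let $\nu\geq C\delta$. For every sufficiently small $r>0$, with high probability a single $(r,\theta)$-branch contains at least $(1-\e)n$ points.
\item Suppose there are two classes of equal weight and $\delta\le c$. For every $\ell\in(0,1)$, with high probability
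\[
\gap>\ell\quad\text{if }\ \delta\,T_\nu(\ell)\geq C,\qquad\qquad \gap<\ell\quad\text{if }\ \delta\,T_\nu(\ell)\le c.
\]
\end{enumerate}
\end{theorem*}

Part (A) places no condition on the number, weights or arrangement of the classes. They may be the leaves of a hierarchy of any depth. Part (B) shows that $0$ cannot be replaced by any larger number in (A). Since $T_\nu(0)=1/\nu$ for $\nu>0$, two equal classes of small contrast are separated by a macroscopic gap when $\nu<\delta/C$ and share a branch when $\nu\geq C\delta$. Their threshold is therefore $\nu\asymp\delta$.

The theorem concerns optimal layers. It makes no claim about the local minima that gradient descent may find.

\subsection{Why branches form}
Large layers converge to minimizers of an energy with repulsion $|x-y|^{-2\a}$ and logarithmic attraction. Each class $a$ feels a potential $\Phi_a\geq0$ and sits where $\Phi_a=0$. At such a point we show that the total density is
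\[
\rho(x)=\text{(a bounded term)}-\text{const}\cdot\int\frac{\Phi_a(x+y)}{|y|^{3-\nu}}\,dy .
\]
Two classes feel the same repulsion but slightly different attraction. Where they meet, $\Phi_a\geq\Phi_a-\Phi_b$ therefore grows linearly on one side, with slope of order $\delta$. This lowers the density by about $\delta\int_0^1u^{\nu-1}du$. For $\nu\gg\delta$ the result is a shallow dip. For $\nu\le0$ the integral diverges, and the classes must move apart because a density cannot be negative. In the language of free boundaries, the repulsive potential solves an obstacle problem of order $1-\nu$. Its obstacle has a crease between the classes, and a solution of order at least one cannot touch the crease. Much of the proof deals with points where the slope of the crease vanishes.

The link between interaction energies and obstacle problems is due to Carrillo, Delgadino and Mellet \cite{CDM}. Segregation in other two-species energies is studied in \cite{CDNP,BDFS}, and gap formation in cross-diffusion models in \cite{BCPS}. Our treatment of points of zero slope is inspired by the instability of the cross singularity found by Monneau and Weiss \cite{MW}. We also use the moving plane method in the form given by Chen, Li and Li \cite{CLL}.

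\subsection*{Organisation.}
Section \ref{sec:prelims} identifies the limit of the layers and proves the density formula. Section \ref{sec:A} proves (A), and Section \ref{sec:BC} proves (B) and (C). Section \ref{sec:examples} works out some consequences.

\section{Preliminaries}\label{sec:prelims}

From now on, $c$ and $C$ denote positive constants that may change from line to line. The disc of radius $r$ about the origin is $B_r$.

\subsection{The affinities}
Write $i\sim j$ if $i,j$ are distinct points of one component and $i\not\sim j$ if they lie in different components. Put
\[
\eta=\frac{\log\Lambda}{\log k},\qquad Z_a=\sum_b\omega_be^{-|\xi_a-\xi_b|^2},\qquad w_{ab}=\frac{e^{-|\xi_a-\xi_b|^2}}2\Big(\frac1{Z_a}+\frac1{Z_b}\Big).
\]
Then
\begin{equation}\label{eq:assort}
w_{aa}+w_{bb}-2w_{ab}>0\qquad(a\neq b),
\end{equation}
and $w_{ab}=1+O(\delta)$ as $\delta\to0$. For two equal classes, $w_{11}=w_{22}=1+\delta$ and $w_{12}=1-\delta$.

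\begin{lemma}\label{lem:aff}
With probability tending to one, uniformly over $i$ in class $a$ and $j$ in class $b$,
\begin{equation}\label{eq:aff}
p_{ij}=\frac{1+o(1)}{n(m-1)}\quad(i\sim j),\qquad\qquad p_{ij}=\frac{(w_{ab}+o(1))\,\eta}{n^2}\quad(i\not\sim j).
\end{equation}
\end{lemma}

\begin{proof}
Use Gaussian and $\chi^2$ tail bounds and a union bound. Up to errors $O(\sqrt{\log n/D})=o(1/\log n)$, the squared distance $|x_i-x_j|^2$ equals $\tau^2$ for $i\sim j$ and $\tau^2+1+|\xi_a-\xi_b|^2/\log k$ for $i\not\sim j$.

Consider a trial value $\beta_i\in[\log k,\log k+2\log\log k]$. Up to factors $1+o(1)$, the $p_{j|i}$ are proportional to $1$ for $j\sim i$ and to $e^{-\beta_i}e^{-|\xi_a-\xi_b|^2}$ for $j\not\sim i$. Hence $\eta_i=\sum_{j\not\sim i}p_{j|i}$ satisfies $\eta_i/(1-\eta_i)\asymp ke^{-\beta_i}$, and the entropy of $p_{\cdot|i}$ is
\[
\log(m-1)+\eta_i\log k+O(\sqrt{\eta_i})+o(1).
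\]
This exceeds $\log(\Lambda(m-1))$ at the left endpoint of the interval and is smaller at the right endpoint. Entropy decreases with $\beta_i$, so the calibrated value lies in the interval, and $\eta_i=(1+o(1))\eta$. Thus $p_{j|i}=(1+o(1))/(m-1)$ for $j\sim i$, and $p_{j|i}=(1+o(1))\,\eta e^{-|\xi_a-\xi_b|^2}/(nZ_a)$ for $j\not\sim i$. Now symmetrise.
\end{proof}

\subsection{Profiles}
For symmetric $w_{ab}>0$ and measures $\mu_a$ on $\R^2$ of mass $\omega_a$, define
\[
\cE(\mu_1,\ldots,\mu_s)=\sum_{a,b}\iint g_{ab}(x-y)\,d\mu_a(x)\,d\mu_b(y),\qquad g_{ab}(z)=|z|^{-2\a}+\a w_{ab}\log|z|^2 .
\]
A \emph{profile} is a minimizer of $\cE$, translated so that $\mu=\sum_a\mu_a$ has mean zero. We set
\[
\Phi_a=\sum_bg_{ab}*\mu_b-\kappa_a,\qquad\Omega_a=\{\Phi_a=0\},\qquad U=|\cdot|^{-2\a}*\mu,
\]
where the constant $\kappa_a$ is chosen so that $\int\Phi_a\,d\mu_a=0$.

Let $\s=1-\a$, so that $2+2\s=3-\nu$. The probability densities $S_t(z)=\frac\s\pi t^{2\s}(t^2+|z|^2)^{-1-\s}$ satisfy
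\begin{equation}\label{eq:student}
S_t*|\cdot|^{-2\a}=(t^2+|\cdot|^2)^{-\a},\qquad S_t*\log|\cdot|^2=\log|\cdot|^2+t^{2\s}W_t,
\end{equation}
where $W_t(z)=\int_{|z|^2}^\infty(t^2+v)^{-\s}\,dv/v$. Up to a constant factor, the first identity is the Euler--Lagrange equation of the Hardy--Littlewood--Sobolev optimizer \cite{Lieb}. Evaluating at $0$ shows that the factor is one. The second holds because the mean of $\log|z+y|$ over $|y|=r$ is $\log\max(|z|,r)$.

The functions
\[
J_t(z)=\tfrac\s\pi\, t^{-2\s}\big(|z|^{-2\a}-(t^2+|z|^2)^{-\a}\big)=t^{-2}J_1(z/t)
\]
are radially decreasing probability densities. By \eqref{eq:student}, at every point where $\Phi_a$ is finite,
\begin{equation}\label{eq:identity}
J_t*\mu=A_{a,t}-\cD_t\Phi_a,\qquad\cD_tf(x)=\frac{\s^2}{\pi^2}\int\frac{f(x+y)-f(x)}{(t^2+|y|^2)^{1+\s}}\,dy .
\end{equation}
Here $A_{a,t}=\frac{\a\s}\pi\sum_bw_{ab}W_t*\mu_b$, which increases to $A_a=\frac\a\pi\sum_bw_{ab}|\cdot|^{-2\s}*\mu_b$ as $t\downarrow0$.

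\begin{lemma}\label{lem:profile}
Profiles exist and have the following properties. The constants are uniform for $\a$ and $w_{ab}$ in compact subsets of $(0,1)$ and $(0,\infty)$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\Phi_a$ is continuous, $0\le\Phi_a(x)\le C\log(2+|x|)$, and $\supp\mu_a\subset\Omega_a\subset B_C$.
\item The limit $\rho=\lim_{t\to0}J_t*\mu$ exists everywhere and is a density for $\mu$. It is upper semicontinuous and vanishes off $\supp\mu$. Moreover $\rho,A_a\le C$, and
\begin{equation}\label{eq:density}
\rho(x)=A_a(x)-\frac{\s^2}{\pi^2}\int\frac{\Phi_a(x+y)}{|y|^{3-\nu}}\,dy\qquad\text{for all }x\in\Omega_a .
\end{equation}
\item Any sequence of profiles whose parameters converge in this range has a subsequence whose densities converge weak-$*$ in $L^\infty$ to a profile for the limiting parameters. Along it, $\Phi_a$ and $A_a$ converge locally uniformly, and $\log|\cdot|*\mu_a$ converges in $C^1_{\rm loc}$.
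\end{enumerate}
\end{lemma}

\begin{proof}
The kernels are lower semicontinuous and $g_{ab}(z)\geq c\,(|z|^{-2\a}+\log(1+|z|))-C$. Minimizing sequences are therefore tight after translation, and a minimizer exists. Since $\sum_a\omega_a\kappa_a=\min\cE\le C$ and $\kappa_a\geq-C$, we have $|\kappa_a|\le C$.

Replacing $\mu_a$ by $(1-t)\mu_a+t\omega_a\gamma$ shows that $\int\Phi_a\,d\gamma\geq0$ for each probability measure $\gamma$ of finite energy. Thus $\Phi_a\geq0$ both Lebesgue-a.e.\ and $\mu_a$-a.e. It follows that $\Phi_a=0$ $\mu_a$-a.e., and $\Phi_a\le0$ on $\supp\mu_a$ by lower semicontinuity. Wherever some $\Phi_a(x)\le0$, we have
\[
U(x)+\int\log(1+|x-y|)\,d\mu(y)\le C.
\]
By the triangle inequality, any two such points are within distance $C$.

We next bound the density. Fix $x\in\supp\mu_a$ and let $F(t)=J_t*\mu(x)\le t^{-2\s}U(x)$. By \eqref{eq:identity}, $F(t)\le C\,W_t*\mu(x)$. Let $t\le1/2$ and $r=\max(t,|z|)$. If $r>1/2$ then $W_t(z)\le C$. If $r\le1/2$, then
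\[
W_t(z)\le r^{-2\s}\Big(\frac1\s+2\log\frac r{|z|}\Big)\le Cr^{2\a-2\s}|z|^{-2\a}\le C\int_r^{2r}J_u(z)\,u^{2\a-1}du,
\]
because $J_u(z)\geq cu^{-2\s}|z|^{-2\a}$ for $u\geq|z|$. Hence $F(t)\le C+C\int_t^1F(u)u^{2\a-1}du$ for all $t\le1$, and Gr\"onwall's inequality gives $F\le C$. Every disc of radius $t\le1$ centred in $\supp\mu$ thus has mass at most $Ct^2$, so $\mu$ has density at most $C$. This makes $\Phi_a$ and $A_a$ continuous, bounds $A_a$, and proves (i).

Formula \eqref{eq:density} follows from \eqref{eq:identity} by monotone convergence, and $J_t*\mu\to0$ off $\supp\mu$. By Fatou's lemma, $\rho$ is upper semicontinuous on each of the closed sets $\Omega_a$. It is nonnegative and vanishes off their union, which gives (ii).

For (iii), take a weak-$*$ convergent subsequence. The kernels converge in $L^1_{\rm loc}$, and $\nabla\log|\cdot|\in L^1_{\rm loc}$. So the potentials converge as stated, and the energies converge too. Using a profile for the limiting parameters as a competitor along the sequence shows that the limit is a minimizer.
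\end{proof}

By a \emph{logarithmic potential} we mean a function $h=\text{const}+\log|\cdot|*f$, with $f$ bounded and compactly supported. Each difference $\Phi_a-\Phi_b$ is one, because the repulsion cancels. If $|f|\le1$ and $\supp f\subset B_C$, we have the standard bounds
\begin{equation}\label{eq:logpot}
|\nabla h(x)|\le\frac C{1+|x|},\qquad|\nabla h(x+y)-\nabla h(x)|\le C|y|\log\Big(2+\frac1{|y|}\Big).
\end{equation}

\subsection{Layers converge to profiles}

\begin{lemma}\label{lem:limit}
Take any sequence of layers, with $k\to\infty$, whose affinities satisfy \eqref{eq:aff}. After translating, rescaling and passing to a subsequence, the points stay bounded and the empirical measures of the classes, with mass $1/n$ per point, converge weakly to a profile. Every accumulation point of points of class $a$ lies in $\Omega_a$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let
\[
e_{ij}(y)=p_{ij}\log\frac{p_{ij}}{\lambda K(y)}-p_{ij}+\lambda K(y)\geq0 .
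\]
Then $\sum_{i\ne j}e_{ij}(y_i-y_j)=\cL+\lambda Z-1-\log(\lambda Z)\geq\cL$, with equality at $\lambda=1/Z$. So if we freeze $\lambda$ at the value $1/Z$ of a layer, that layer minimizes this pair energy up to $n^{-2}$.

\emph{Step 1: components are small.} Define two lengths by $R_0^{2\a}=\lambda nm$ and $R^{2\a}=\lambda n^2/\eta$, so that $R/R_0\to\infty$. If $R_0\geq c$, then by \eqref{eq:aff}
\[
1+e_{ij}(y)/p_{ij}\asymp\psi_\ell(y):=1+\log(1+|y|/\ell)+\ell^{2\a}K(y),
\]
with $\ell=R_0$ for $i\sim j$ and $\ell=R$ for $i\not\sim j$. Let $\zeta$ be uniform in $B_{\ell'}$, where $c\le\ell'\le\ell$. Since $\a<1$, we have $\bE K(y+\zeta)\le C(\ell'+|y|)^{-2\a}$. Therefore
\begin{equation}\label{eq:smooth}
\bE\psi_\ell(y+\zeta)\le C\psi_\ell(y),\qquad\text{and}\qquad\bE\psi_\ell(y+\zeta)\le C+\log(1+|y|/\ell)\ \text{ if }\ell'=\ell .
\end{equation}

Take for a moment $\lambda=1/(nm)$, and put each component at an independent uniform point of $B_R$. The expected pair energy is bounded, so $\inf\cL\le C$. Now let $\lambda=1/Z$ belong to our layer. Summing $e_{ij}\geq p_{ij}(\log(p_{ij}/\lambda)-1)$ over $i\sim j$ gives $R_0\geq c$. Put
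\[
E_i=\frac1m\sum_{j\sim i}\psi_{R_0}(y_i-y_j)+\frac\eta n\sum_{j\not\sim i}\psi_R(y_i-y_j)\asymp1+n\sum_{j\neq i}e_{ij}(y_i-y_j).
\]
The mean of the $E_i$ is bounded, so $E_{i_0}\le C$ for some $i_0$. By near-minimality, moving a set of points can reduce the sum of their $E_i$ by at most a constant factor.

Let $Q$ be a component not containing $i_0$. Move its points to $y_{i_0}+\zeta+\zeta_i$, with $\zeta$ uniform in $B_R$ and the $\zeta_i$ uniform in $B_{R_0}$, all independent. By \eqref{eq:smooth}, the new $E_i$ have expectation at most $CE_{i_0}$. Hence every component $Q$ contains a point $i_Q$ with $E_{i_Q}\le C$. Next move a single other point $i\in Q$ to $y_{i_Q}+\zeta_i$. By \eqref{eq:smooth} again, $E_i\le C$. For $i\sim i'$, averaging the triangle inequality over $Q$ now gives
\[
\log(1+|y_i-y_{i'}|/R_0)\le E_i+E_{i'}\le C .
\]
In the coordinates $z_i=y_i/R$, all components therefore have diameter $o(1)$. Also $R\to\infty$.

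\emph{Step 2: the limit.} Let $w_{ij}=n^2p_{ij}/\eta$ and
\[
g_{ij}(z)=(R^{-2}+|z|^2)^{-\a}+\a w_{ij}\log(R^{-2}+|z|^2),\qquad G=\frac1{n^2}\sum_{i\not\sim j}g_{ij}(z_i-z_j).
\]
Translating components rigidly changes the pair energy by $\eta$ times the change in $G$. Such translations can therefore lower $G$ by at most $n^{-2}/\eta=o(1/k)$. Uniformly over $i\not\sim j$ in classes $a,b$, we have $g_{ij}(z)\geq c\log(1+|z|)-C$, we have $g_{ij}\to g_{ab}$ in $L^1_{\rm loc}$, and $\min(g_{ij},M)\to\min(g_{ab},M)$ locally uniformly for each $M$.

Take any profile, and move each component of class $a$ to an independent sample from its normalised $a$-th measure. These measures have bounded densities and compact supports, so $\limsup G\le\min\cE$. In particular, we can choose the origin so that $\frac1n\sum_j\log(1+|z_j|)\le C$.

For a component $Q$ let $G_Q=\frac1{mn}\sum_{i\in Q,\,j\notin Q}g_{ij}(z_i-z_j)$. Translating $Q$ alone changes $G$ by $2/k$ times the change in $G_Q$, so it can lower $G_Q$ by at most $o(1)$. Moving $Q$ to a uniform point of $B_1$ shows that $G_Q\le C$. On the other hand, $G_Q\geq c\log(1+|z_i|)-C$ for $i\in Q$. So all points are bounded.

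Pass to a weak limit $(\mu_a)$. Truncating the kernels at $M$ and letting $M\to\infty$ gives $\cE(\mu_1,\ldots,\mu_s)\le\liminf G$. After centring, the limit is thus a profile. Finally, suppose that components $Q$ of class $a$ converge to $x$. Truncation gives $\liminf G_Q\geq\Phi_a(x)+\kappa_a$. Moving $Q$ to a sample from $\mu_a/\omega_a$ gives $\limsup G_Q\le\kappa_a$. Hence $\Phi_a(x)=0$.
\end{proof}

By Lemma \ref{lem:profile}, the diameters of the rescaled layers eventually lie in an interval $[c,C]$, with constants as uniform as in that lemma. If a statement fails to hold with high probability, then by Lemma \ref{lem:aff} it fails along a sequence to which Lemma \ref{lem:limit} applies. It therefore suffices to study profiles.

\section{Proof of Branching}\label{sec:A}

We prove the following refined form of (A).

\begin{theorem}[Branching, refined]\label{thm:refined}
Suppose that $\nu\le0$ and that \eqref{eq:assort} holds. Then every profile has $\rho=0$ on $\Omega_a\cap\Omega_b$ for all $a\neq b$.
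\end{theorem}

The density formula will show that classes can meet only where their potentials agree to first order. The next lemma says that near such a point there is a large set on which changing class costs little.

\begin{lemma}\label{lem:flat}
Let $h_1,\ldots,h_q$, $q\geq2$, be logarithmic potentials with $h_a(0)=0$ and $\nabla h_a(0)=0$. There is $c_0>0$ with the following property. For each $L\geq2$ and all sufficiently small $r$, there are indices $b\neq b'$ and a set $E\subset B_{Lr}$ of area $c_0r^2\log L$ on which
\[
\max(h_b,h_{b'})\le\min_ah_a+r^2\log(1/r).
\]
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. By the hypotheses,
\[
h_a(x)=\int\big(\log|1-x/y|+\re(x/y)\big)f_a(y)\,dy
\]
with $f_a$ bounded and compactly supported. Let $|x|\le Lr$. By scaling, the region $|y|\le2Lr$ contributes $O(L^2r^2)$. Elsewhere the bracket is $-\frac12\re(x^2/y^2)+O(|x/y|^3)$. Hence
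\[
h_a(x)=\re(\chi_ax^2)+O(L^2r^2),\qquad|\chi_a|\le C\log(1/r),
\]
where $\chi_a$ does not depend on $x$ and $C$ does not depend on $L$.

Each $\re(\chi_ax^2)$ has mean zero on the unit circle, so none is strictly the smallest on the whole circle. As the circle is connected, the minimum is attained by two indices $b,b'$ at some unit vector $v$. Let
\[
E=\{x:\ r<|x|<Lr,\ |\arg(x/v)|\le c_0r^2/(2|x|^2)\}.
\]
Its area is $c_0r^2\log L$. For $x\in E$, each $\re(\chi_ax^2)$ differs from its value at $|x|v$ by at most $c_0|\chi_a|r^2$. This is at most $\frac14r^2\log(1/r)$ if $c_0$ is small. So on $E$ we have $\max(h_b,h_{b'})-\min_ah_a\le\frac12r^2\log(1/r)+O(L^2r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refined}]
Move the origin to a point where $S=\{a:\Phi_a(0)=0\}$ has at least two elements. Suppose that $\nabla(\Phi_a-\Phi_b)(0)\neq0$ for some $a,b\in S$. Then $\Phi_a(y)\geq\Phi_a(y)-\Phi_b(y)\geq c|y|$ on a small sector with vertex $0$. Since $\nu\le0$, the integral in \eqref{eq:density} diverges, which is impossible. So for fixed $a_0\in S$, Lemma \ref{lem:flat} applies to the functions $\Phi_a-\Phi_{a_0}$, $a\in S$.

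Suppose now that $\rho(0)>0$. Upper semicontinuity gives $J_t*(\rho-\rho(0))_+(0)\to0$, and $J_t*\rho(0)\to\rho(0)$ by definition. Hence $J_t*|\rho-\rho(0)|(0)\to0$, so $0$ is a Lebesgue point of $\rho$. For fixed $L$ and $r\to0$, the set $E$ of Lemma \ref{lem:flat} therefore has $\mu(E)=(\rho(0)+o(1))|E|$.

Only classes in $S$ have mass near $0$. So for some $a\in S$, the measure $\gamma=\mu_a|_E$ has mass $M\geq cr^2\log L$, with $c$ independent of $L$. One of the two indices from Lemma \ref{lem:flat}, say $b$, differs from $a$. Since $\Phi_a=0$ on $\supp\gamma$, we have $\Phi_b\le r^2\log(1/r)$ there.

Give $\gamma$ to class $b$ and restore the masses:
\[
\mu_a'=\mu_a-\gamma+\frac M{\omega_a}\mu_a,\qquad\mu_b'=\mu_b+\gamma-\frac M{\omega_b}\mu_b .
\]
These measures are nonnegative for small $r$. The linear part of the change in $\cE$ is $2\int\Phi_b\,d\gamma$. In the quadratic part, $\gamma$ interacts with itself through the kernel
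\[
g_{aa}+g_{bb}-2g_{ab}=2\a(w_{aa}+w_{bb}-2w_{ab})\log|\cdot| .
\]
All other quadratic terms are $O(M^2)$, because $\mu_a$ and $\mu_b$ have locally bounded potentials. Minimality and \eqref{eq:assort} give
\[
0\le2Mr^2\log\frac1r-cM^2\log\frac1{2Lr}+CM^2 .
\]
Thus $\limsup_{r\to0}M/r^2$ is bounded independently of $L$. For large $L$ this contradicts $M\geq cr^2\log L$.
\end{proof}

\begin{proof}[Proof of (A)]
A branch containing two classes has a core point whose $r$-disc contains two classes. Suppose that (A) fails for some $\theta$ and radii $r_j\to0$. For each $j$, Lemma \ref{lem:limit} gives a profile and a closed disc of radius $Cr_j$ which has mass at least $\theta r_j^2$ and meets two of the sets $\Omega_a$. This disc contains a point $x_j$ of density at least $c\theta$.

Pass to a limit in $j$ using Lemma \ref{lem:profile}(iii), with $x_j\to x$ and with all $x_j$ in the set $\Omega_a$ of one class $a$. Then $x$ lies in two of the limiting sets $\Omega_b$. Fatou's lemma in \eqref{eq:density} gives $\rho(x)\geq c\theta$. This contradicts Theorem \ref{thm:refined}.
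\end{proof}

\section{Proof of the Threshold}\label{sec:BC}

\subsection{The trunk of the tree}
If all $w_{ab}=1$, then $\cE$ depends only on $\mu$. A profile then minimizes the one-class energy. All $\Phi_a$ equal the one-class potential $\Phi_*$, and all $A_a$ equal one function $A_*$. We write $\rho_*$ for the density.

\begin{lemma}\label{lem:trunk}
The density $\rho_*$ is radial. There is an open disc $\bD$ centred at $0$ with $\supp\mu=\{\Phi_*=0\}=\overline\bD$, and $\rho_*$ is continuous and positive in $\bD$.
\end{lemma}

\begin{proof}
Let $V=\a\log|\cdot|^2*\rho_*$, so that $\Phi_*=U+V-\kappa$. Put $\Gamma_t(y)=\frac\a\pi(t^2+|y|^2)^{-1-\a}$ and
\[
\cM f(x)=\lim_{t\to0}\int(f(y)-f(x))\,\Gamma_t(x-y)\,dy .
\]
The second identity in \eqref{eq:student}, with $\a$ in place of $\s$, gives $\cM V=U$.

Fix a unit vector $v$. Let $\Sigma_\lambda=\{x\cdot v>\lambda\}$, let $x^\lambda$ be the reflection of $x$ in $\partial\Sigma_\lambda$, and let $u_\lambda(x)=V(x)-V(x^\lambda)$. This function vanishes on $\partial\Sigma_\lambda$ and at infinity, and it is superharmonic off $\supp\mu$. If it takes a negative value in $\Sigma_\lambda$, then its minimum over $\Sigma_\lambda$ is therefore attained on $\supp\mu$. For $x\in\supp\mu$,
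\[
\cM u_\lambda(x)+u_\lambda(x)=\Phi_*(x)-\Phi_*(x^\lambda)\le0 .
\]
Suppose that $x\in\supp\mu\cap\Sigma_\lambda$ minimizes $u=u_\lambda$ over $\Sigma_\lambda$, so that $u(x)\le0$. By antisymmetry of $u$ and Fatou's lemma,
\begin{align*}
|u(x)|\geq\cM u(x)\geq{}&\int_{\Sigma_\lambda}(u(y)-u(x))\big(\Gamma_0(x-y)-\Gamma_0(x-y^\lambda)\big)dy\\
&+2|u(x)|\int_{\Sigma_\lambda}\Gamma_0(x-y^\lambda)\,dy .
\end{align*}
The first integrand is nonnegative, and the last integral equals $c\dist(x,\partial\Sigma_\lambda)^{-2\a}$. So if $u(x)<0$, then $\dist(x,\partial\Sigma_\lambda)\geq c$. If $u(x)=0$, then $u\equiv0$.

We have $u_\lambda>0$ in $\Sigma_\lambda$ for large $\lambda$, and $u_\lambda<0$ there for very negative $\lambda$. Let $\lambda_0$ be the supremum of those $\lambda$ for which $u_\lambda$ takes a negative value in $\Sigma_\lambda$. Then $u_{\lambda_0}\geq0$ in $\Sigma_{\lambda_0}$. As $\lambda\uparrow\lambda_0$, the negative minima accumulate at a zero of $u_{\lambda_0}$ in $\supp\mu\cap\Sigma_{\lambda_0}$. Hence $u_{\lambda_0}\equiv0$. So $\mu$ has a line of symmetry in every direction. Each passes through its mean, and $\mu$ is radial.

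Let $\overline\bD$ be the smallest centred closed disc containing $\{\Phi_*=0\}$. On the open set $\bD\setminus\supp\mu$, the function $\Phi_*\geq0$ is strictly subharmonic and has boundary values zero. That set is therefore empty. Formula \eqref{eq:density} now shows that $\rho_*$ is continuous in $\bD$. There $c(-\Delta)^\a\rho_*=-\Delta U=\Delta V\geq0$ in the sense of distributions. Positivity follows from the strong maximum principle: a bounded function $f\geq0$ on $\R^2$ that is continuous and satisfies $(-\Delta)^\a f\geq0$ in an open set is positive there, unless $f=0$ a.e.\ (see \cite[\S2]{Sil}).
\end{proof}

We prove (B) and (C) by contradiction. For the rest of this section, consider a sequence of profiles with $\delta\to0$ and $|\nu|\le1-\e$. We omit the sequence index, and limits are taken along the sequence. By Lemma \ref{lem:profile}(iii), we may assume that $\a$ converges and that the profiles converge to a profile as in Lemma \ref{lem:trunk}.

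\subsection{A mild crease leaves no gap}
Write $\Delta_yf(x)=f(x+y)+f(x-y)-2f(x)$. The crease in the obstacle is described by $N_0=\min_a(\Phi_a-\Phi_1)\le0$.

\begin{lemma}\label{lem:fill}
Let $N\le N_0$ be a sequence of continuous functions with $N\to0$ uniformly on $\bD$ and
\begin{equation}\label{eq:mild}
\sup_{x\in\bD}\int|\Delta_yN(x)|\,|y|^{\nu-3}dy\to0 .
\end{equation}
For each compact $X\subset\bD$ we then have $\rho\geq\rho_*-o(1)$ uniformly on $X\cap\{N=N_0\}$.
\end{lemma}

\begin{proof}
Let $\Psi=\Phi_1+N$. Then $\Psi\le\min_a\Phi_a$, and $\Psi\to0$ uniformly on $\bD$. Choose $r$ with $4r<\dist(X,\partial\bD)$, and let $X'$ be the closed $2r$-neighbourhood of $X$. We claim that for $x\in X'$ and $\vartheta\geq0$,
\begin{equation}\label{eq:touch}
\Psi(x)\geq0\ \text{ and }\ \Delta_y\Psi(x)\le2\vartheta|y|^2\text{ for }|y|\le r\quad\Longrightarrow\quad\rho(x)\geq\rho_*(x)-C\vartheta-o(1).
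\end{equation}
Indeed, $\Psi(x+y)-\Psi(x)\le\Phi_1(x+y)$ for all $y$. Writing $\cD_t$ in terms of second differences and using \eqref{eq:mild}, we get
\[
\cD_t\Phi_1(x)\le o(1)+C\vartheta+\frac{\s^2}{\pi^2}\int_{|y|>r}\frac{\Phi_1(x+y)}{|y|^{3-\nu}}dy\le o(1)+C\vartheta+A_*(x)-\rho_*(x),
\]
uniformly in $t$ and $x$. The last step uses dominated convergence and \eqref{eq:density} for the limit. Letting $t\to0$ in \eqref{eq:identity} proves the claim.

Fix $\vartheta>0$ with $C\vartheta<\frac12\min_{X'}\rho_*$. Suppose that, far along the sequence, $\Psi(x_0)>0$ at a point $x_0$ within distance $r$ of $X$. Let $x$ maximize $\Psi-\vartheta|\cdot-x_0|^2$ on the closed disc of radius $2r$ about $x_0$. Then $\Psi(x)>\vartheta|x-x_0|^2$, so $|x-x_0|<r$, and \eqref{eq:touch} gives $\rho(x)>0$. But $\min_a\Phi_a(x)\geq\Psi(x)>0$ forces $\rho(x)=0$.

Hence $\Psi\le0$ within distance $r$ of $X$. At a point $x\in X$ with $N(x)=N_0(x)$ we also have $\Psi(x)=\min_a\Phi_a(x)\geq0$. So \eqref{eq:touch} applies there with $\vartheta=0$.
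\end{proof}

\begin{proof}[Proof of (B)]
We claim that there are $C,\theta_0>0$ such that, for $C\delta\le\nu\le1-\e$, every profile has $\rho\geq\theta_0$ on a disc of mass more than $1-\e/2$. Otherwise, take counterexamples with $\delta/\nu\to0$ and $\theta_0\to0$. By \eqref{eq:logpot}, $|N_0(x+y)-N_0(x)|\le C\delta\log(1+|y|)$ for $x\in\bD$. For $N=N_0$, the integral in \eqref{eq:mild} is therefore at most $C\delta/\nu$. By Lemma \ref{lem:fill}, $\rho\geq\rho_*-o(1)$ on every compact subset of $\bD$. Since $\rho_*$ is continuous and positive in $\bD$, this is a contradiction.

Now consider layers converging to such a profile, and shrink the radius of the disc by $Cr$. For small $r$, its mass still exceeds $1-\e$. Weak convergence to a bounded density is uniform over discs. So if $\theta$ is a small multiple of $\theta_0$, all points in the shrunken disc are eventually core. They also become dense in it, so they lie in one branch.
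\end{proof}

\subsection{Two classes}
Now let there be two classes of equal weight. Then
\[
\cE(\mu_1,\mu_2)=\cE_*(\mu)-2\a\delta\,I(\mu_1-\mu_2),\qquad I(\gamma)=-\iint\log|x-y|\,d\gamma(x)\,d\gamma(y),
\]
where $\cE_*$ is the one-class energy. Let $f\rho_*$ be the limit of $\mu_1-\mu_2$. It maximizes $I(f\rho_*)$ subject to $|f|\le1$ and $\int f\rho_*=0$. To see this, take an admissible $f'$, put $\bar f=\int f'd\mu\to0$, and compare $\mu_1-\mu_2$ with $(f'-\bar f)\mu/(1+|\bar f|)$ while keeping $\mu$ fixed.

The function $H=\Phi_2-\Phi_1$ is nonnegative on $\Omega_1$ and nonpositive on $\Omega_2$, and
\[
H/(4\a\delta)=\text{const}-\log|\cdot|*(\mu_1-\mu_2).
\]
These signs keep the constants bounded. Along a subsequence, $H/(4\a\delta)$ thus converges in $C^1_{\rm loc}$ to $h=\text{const}-\log|\cdot|*(f\rho_*)$. Moreover $f=\operatorname{sign}h$ a.e.\ on $\bD\cap\{h\neq0\}$.

\begin{lemma}\label{lem:slope}
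The function $h$ takes both signs in $\bD$, and $\nabla h\neq0$ at every zero of $h$ in $\overline\bD$.
\end{lemma}

\begin{proof}
Since $h\in W^{2,2}_{\rm loc}$, we have $2\pi f\rho_*=-\Delta h=0$ a.e.\ on $\{h=0\}$. If $h$ did not take both signs in $\bD$, then $f\rho_*$ would have one sign and integral zero, so it would vanish. But the maximum of $I$ is positive.

\emph{Interior zeros.} Suppose that $h$ and $\nabla h$ vanish at $x_0\in\bD$. Apply Lemma \ref{lem:flat} at $x_0$ to the functions $0$ and $h$. On the resulting set $E$ we have $|h|\le t:=r^2\log(1/r)$. After exchanging the classes if necessary, $\gamma=\frac12(1-f)\rho_*1_E$ has mass $M\asymp r^2\log L$.

Fix a segment in $\bD\setminus\{x_0\}$ from $\{h<0\}$ to $\{h>0\}$. As $h$ is Lipschitz, each nearby parallel segment meets $\{0<h<t\}$ in length at least $ct$. Since $t/M\to\infty$ as $r\to0$, there is a measure $\gamma'\le\frac12(1+f)\rho_*$ of mass $M$ carried by $\{0<h<t\}$, at distance at least $c$ from $x_0$. Adding $2(\gamma-\gamma')$ to $f\rho_*$ is admissible. It changes $I$ by
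\[
4\int h\,d(\gamma-\gamma')+4I(\gamma-\gamma')\geq-8Mt+4M^2\Big(\log\frac1{2Lr}-C\Big).
\]
This is positive for large $L$ and small $r$, a contradiction.

\emph{Boundary zeros.} We use polarization. For a unit vector $v$, let $P=\{x\cdot v>0\}$ and let $x^*$ be the reflection of $x$ in $\partial P$. Split $f=f_e+f_o$ into its even and odd parts. With $G(x,y)=\log(|x-y^*|/|x-y|)$, which is positive on $P\times P$,
\[
I(f\rho_*)=I(f_e\rho_*)+2\iint_{P\times P}G(x,y)\,(f_o\rho_*)(x)\,(f_o\rho_*)(y)\,dx\,dy .
\]
Replacing $f_o$ by the odd extension of $|f_o|$ from $P$ is admissible. Hence $f_o\rho_*$ has one sign on $P$. With $p=\int xf\rho_*\,dx$, we have $p\cdot v=2\int_P(x\cdot v)f_o\rho_*$. So this sign is that of $p\cdot v$, and $f_o\rho_*$ vanishes exactly when $p\cdot v=0$.

Suppose that $p\neq0$. Whenever $p\cdot v>0$,
\begin{align*}
\partial_vh(x)&=2\int_P\frac{y\cdot v}{|x-y|^2}\,f_o\rho_*\,dy>0&&(x\in\partial P),\\
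h(x)-h(x^*)&=2\int_PG(x,y)\,f_o\rho_*\,dy>0&&(x\in P).
\end{align*}
The first inequality gives $\nabla h\neq0$ off the line $\R p$. The second shows that the two points of $\partial\bD\cap\R p$ are the strict maximum and minimum of $h$ on $\partial\bD$. Since $h$ is bounded and harmonic outside $\overline\bD$, Hopf's lemma gives $\nabla h\neq0$ at these points too.

Suppose that $p=0$. Then $f\rho_*$ is radial. With $F(r)=\int_{B_r}f\rho_*$, we have $h'(r)=-F(r)/r$ and $I(f\rho_*)=\int F(r)^2dr/r$. Now $|F(r)|\le\min(\int_{B_r}\rho_*,1-\int_{B_r}\rho_*)$. Equality holds for all $r$ when $f$ is $1$ on the centred disc of mass $1/2$ and $-1$ outside it. So equality holds for our maximizer, and $h$ is strictly monotone in the radius on $\overline\bD$. As it takes both signs in $\bD$, it has no zero on $\partial\bD$.
\end{proof}

\begin{proof}[Proof of (C)]
For $|\nu|<1$, $\ell\le1$ and $L\geq1$, we have
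\begin{equation}\label{eq:T}
T_\nu(\ell)\le1/\ell,\qquad\ell^\nu\le1+T_\nu(\ell),\qquad T_\nu(\ell/L)\le L\,(1+T_\nu(\ell)).
\end{equation}

Suppose that no constants work for the lower bound on the gap. Lemma \ref{lem:limit} then gives a sequence of profiles and numbers $\ell$ with
\[
\delta\to0,\qquad\delta T_\nu(\ell)\to\infty,\qquad\dist(\Omega_1,\Omega_2)\le C\ell .
\]
By \eqref{eq:T}, $\ell\to0$. Take $x\in\Omega_2$ within distance $C\ell$ of $\Omega_1$, so that $-C\delta\ell\le H(x)\le0$. Along a subsequence, $x$ tends to a zero of $h$ in $\overline\bD$. By Lemma \ref{lem:slope} and $C^1$ convergence, there is a fixed sector with vertex $0$ on which
\[
\Phi_2(x+y)\geq H(x+y)\geq c\delta|y|-C\delta\ell .
\]
Since $\rho(x)\geq0$ and $A_2(x)\le C$, formula \eqref{eq:density} gives $\delta\int_{C\ell}^cu^{\nu-1}du\le C$. By \eqref{eq:T}, $\delta T_\nu(\ell)$ is then bounded, a contradiction.

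Suppose that no constants work for the upper bound. We then get a sequence with
\[
\delta\to0,\qquad\delta T_\nu(\ell)\to0,\qquad\dist(\supp\mu_1,\supp\mu_2)\geq c\ell .
\]
By \eqref{eq:T}, we can choose $\ell'=o(\ell)$ with $\delta T_\nu(\ell')\to0$. Round off the crease in $N_0=\min(0,H)$ by setting
\[
N=-\frac{(H-\delta\ell')^2}{4\delta\ell'}\quad\text{where }|H|\le\delta\ell',\qquad N=N_0\quad\text{elsewhere}.
\]
Then $N\le N_0$. As a function of $H$, the derivative of $N$ lies in $[0,1]$ and has Lipschitz constant $1/(2\delta\ell')$. For $x\in\bD$, \eqref{eq:logpot} therefore gives
\[
|\Delta_yN(x)|\le\begin{cases}C\delta|y|^2\big(1/\ell'+\log(2/|y|)\big),&|y|\le\ell',\\ C\delta\log(1+|y|),&|y|>\ell'.\end{cases}
\]
The integral in \eqref{eq:mild} is at most $C\delta(1+(\ell')^\nu+T_\nu(\ell'))$, which tends to zero. So Lemma \ref{lem:fill} applies.

By Lemma \ref{lem:slope}, there is a closed segment in $\bD$ along which $h$ increases through zero with slope at least $c$. Far along the sequence, it contains points $x_+$ and $x_-$ with $H(x_\pm)=\pm\delta\ell'$ and $|x_+-x_-|\le C\ell'$. At both points $N=N_0$, so both have positive density and lie in $\supp\mu$. As $\Phi_2(x_+)>0$ and $\Phi_1(x_-)>0$, we have $x_+\in\supp\mu_1$ and $x_-\in\supp\mu_2$. The supports are thus at distance $o(\ell)$, a contradiction.
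\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The life of a branch}
Take two equal classes of small contrast $\delta$. Evaluating $T_\nu$ in (C) gives the following description of the tree, with constants depending on $\e$.
\begin{center}
\begin{tabular}{ll}
degrees of freedom&gap as $k\to\infty$\\ \hline
$C\delta\le\nu\le1-\e$&tends to zero\\
$0<\nu\le c\delta$&bounded away from zero\\
$\nu=0$&between $e^{-C/\delta}$ and $e^{-c/\delta}$\\
$-1+\e\le\nu\le-\e$&between $c\,\delta^{1/|\nu|}$ and $C\delta^{1/|\nu|}$
\end{tabular}
\end{center}
Thus a weak branch is born just above $\a=1/2$ and is at first extremely thin. This is consistent with the observation in \cite{KLS} that subclusters of MNIST which touch at $\a=1$ are isolated at $\a=1/2$, although MNIST is not covered by our model.

\subsection{Finite resolution}
Suppose that a viewer can see only gaps wider than $\ell$, and that the contrast is $\delta=\ell^\beta$ with $0<\beta<1$ fixed. As $\ell\to0$, the quantity $\delta T_\nu(\ell)$ tends to infinity for $\nu<-\beta$ and to zero for $\nu>-\beta$. By (C), in this limit (taken after $k\to\infty$) the branch becomes visible at the sharp threshold
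\[
\a=\frac12\Big(1-\frac{\log\delta}{\log\ell}\Big).
\]
At finite resolution, the visible thresholds therefore fill the range $0<\a<1/2$, with weaker contrasts appearing at smaller $\a$.

\section{Conclusion}
For optimal embeddings of a mixture of mixtures, a branch forms when the density can no longer absorb the crease between two classes. This has always happened by the time the degrees of freedom reach zero. We close with three questions.
\begin{enumerate}
\item Do the same thresholds hold for the local minima reached by the warm starts of tree-SNE, and for perplexities smaller than the size of a component?
\item For two equal classes, does the ratio of the threshold to $\delta$ converge as $\delta\to0$? A first step would be to show that the maximizer of $I$ cuts the disc along a diameter.
\item For embeddings in $\R^d$, the integral behind our argument formally becomes $\int_0^1u^{2\a-d}du$. This suggests a universal threshold at $\a=(d-1)/2$, which we have not proved for $d\neq2$. It would fit the report in \cite{RP} that lowering $\a$ alone splits clusters in the plane but not on the line.
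\end{enumerate}

\begin{thebibliography}{YKXO09}

\bibitem[AF23]{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.

\bibitem[AHK18]{AHK} S. Arora, W. Hu and P. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, COLT 2018, arXiv:1803.01768.

\bibitem[BCPS19]{BCPS} M. Burger, J. A. Carrillo, J.-F. Pietschmann and M. Schmidtchen, \emph{Segregation and gap formation in cross-diffusion models}, arXiv:1906.03712.

\bibitem[BDFS17]{BDFS} M. Burger, M. Di Francesco, S. Fagioli and A. Stevens, \emph{Sorting phenomena in a mathematical model for two mutually attracting/repelling species}, arXiv:1704.04179.

\bibitem[CDM16]{CDM} J. A. Carrillo, M. G. Delgadino and A. Mellet, \emph{Regularity of local minimizers of the interaction energy via obstacle problems}, Comm. Math. Phys. 343 (2016).

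\bibitem[CDNP15]{CDNP} M. Cicalese, L. De Luca, M. Novaga and M. Ponsiglione, \emph{Ground states of a two phase model with cross and self attractive interactions}, arXiv:1507.08446.

\bibitem[CHMP26]{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.

\bibitem[CLL17]{CLL} W. Chen, C. Li and Y. Li, \emph{A direct method of moving planes for the fractional Laplacian}, Adv. Math. 308 (2017).

\bibitem[CM22]{CM} T. T. Cai and R. Ma, \emph{Theoretical foundations of t-SNE for visualizing high-dimensional clustered data}, J. Mach. Learn. Res. 23 (2022).

\bibitem[HM26]{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.

\bibitem[Ken25]{Ken} J. Kendrick, \emph{The Tree-SNE Tree exists}, arXiv:2510.15014.

\bibitem[KLS+19]{KLS} D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger and P. Berens, \emph{Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations}, ECML PKDD 2019, arXiv:1902.05804.

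\bibitem[Lie83]{Lieb} E. H. Lieb, \emph{Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities}, Ann. of Math. 118 (1983).

\bibitem[LM26]{LM} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.

\bibitem[LS19]{LS} G. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. 1 (2019).

\bibitem[MH08]{MH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008).

\bibitem[MP24]{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.

\bibitem[MW07]{MW} R. Monneau and G. S. Weiss, \emph{An unstable elliptic free boundary problem arising in solid combustion}, Duke Math. J. 136 (2007).

\bibitem[RP20]{RP} I. Robinson and E. Pierce-Hoffman, \emph{Tree-SNE: hierarchical clustering and visualization using t-SNE}, arXiv:2002.05687.

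\bibitem[Sil07]{Sil} L. Silvestre, \emph{Regularity of the obstacle problem for a fractional power of the Laplace operator}, Comm. Pure Appl. Math. 60 (2007).

\bibitem[YKXO09]{YKXO} Z. Yang, I. King, Z. Xu and E. Oja, \emph{Heavy-tailed symmetric stochastic neighbor embedding}, NIPS 2009.

\bibitem[ZS21]{ZS} Y. Zhang and S. Steinerberger, \emph{t-SNE, forceful colorings and mean field limits}, arXiv:2102.13009.

\end{thebibliography}
\end{document}
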